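# Four phases of regret for continuum armed bandits of few changing variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial continuum armed bandits on $[0,1]^d$ in which every reward function is $\alpha$-Hölder and depends on $k$ unknown coordinates. The tuple of these coordinates changes fewer than $S$ times in $n$ rounds. With $\beta=\alpha/(2\alpha+k)$, Tyagi and Gärtner obtained regret $\tilde O(n^{1-\beta}S^\beta)$ and asked for the optimal dependence on $S$. For all fixed $k$ and $\alpha$, and all $n$ above a fixed power of $d$, we prove that the minimax regret is
$$\min\Big\{n^{1-\beta}\min(S,d)^{\beta}+\sqrt{nS},\ \ n^{1-\beta}d^{(k+1)\beta}\Big\}$$
up to logarithmic factors. Thus the regret grows with $S$, stays on a long plateau, grows again, and finally saturates. The plateau is attained by a new algorithm that does not need to know $S$. The matching lower bound gives the exact power of $d$ when the coordinates change arbitrarily.

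## 1. Introduction

In a continuum armed bandit problem, a player picks a point of a compact set in each of $n$ rounds and sees only the reward of that point. Performance is measured by the *regret* against the best fixed point. If the rewards on $[0,1]^d$ are only assumed to be $\alpha$-Hölder, the regret is of order $n^{(\alpha+d)/(2\alpha+d)}$, which is nearly linear for large $d$. Tyagi and Gärtner [1] showed that $d$ can be replaced by $k$ in the exponent when the rewards depend on only $k$ unknown *active* coordinates.

The active coordinates may themselves change over time. If their sequence consists of at most $S$ constant stretches, the regret bound of [1] is $\tilde O(n^{1-\beta}S^\beta)$, where $\beta=\alpha/(2\alpha+k)$. This is the cost of learning every stretch from scratch, and it is trivial for $S$ of order $n$. The question of the optimal dependence on $S$ is posed at the end of [1]. Since one fixed point must serve all stretches, the question is how much the player can carry over between them without ever being told which coordinates matter.

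### Related Work

Continuum armed bandits go back to Agrawal [2], and Kleinberg [3] found the one-dimensional rate. The algorithm of [1] for changing coordinates runs Exp3.S [4] on a set of points built from perfect hash functions.

After discretization, our problem is a linear bandit in high dimension, so exponential weights with optimal exploration [5] applies. We use this standard reduction for the last phase. Lower bounds for product action sets appear in [6, 7, 8] and are related to our case $k=1$. For polynomial rewards of degree $k$ on the ball, Huang et al. [9] prove a lower bound of order $\sqrt{d^kn}$ by planting a single solution. We need the power $d^{k+1}$, under a Hölder condition and a limit on the number of changes.

Reusing what was learned in earlier stretches is the subject of learning with long-term memory [10, 11]. Tests on dyadic intervals are used for non-stationary stochastic problems by Wei and Luo [12], and against oblivious adversaries by Zhang [13]. We borrow this device, and the optimism term of Exp3.P [4]. The product argument in Lemma 9 follows an idea of Nisan, Rudich and Saks [14] for decision trees.

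### Our Contributions

We determine the minimax regret jointly in $n$, $d$ and $S$, up to logarithmic factors, for $n$ above a fixed power of $d$.

Firstly, the bound of [1] is optimal for $S\le d$, but not far beyond. We give an algorithm with regret $\tilde O(n^{1-\beta}d^\beta+\sqrt{nS})$. Hence $n^{k/(2\alpha+k)}$ changes, when this exceeds $d$, cost no more than $d$ changes. The algorithm does not know $S$, a setting in which [1] obtains $\tilde O(n^{1-\beta}S)$.

Secondly, we prove that $\sqrt{nS}$ is unavoidable until it reaches $n^{1-\beta}d^{(k+1)\beta}$, which is the minimax regret under arbitrary changes. The construction hides one good solution among many decoys, which differ from it only through parity conditions.

### Organization of the paper

Section 2 defines the problem and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 discusses what remains open. One estimate is deferred to Appendix A.

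## 2. Problem Setup and Notation

Write $[d]=\{1,\dots,d\}$, and write $x_A$ for the restriction of $x$ to the coordinates in $A$. Fix $k\ge1$, $\alpha\in(0,1]$ and $L,\delta>0$. Let $d\ge k$ and $n\ge3$.

**Assumption 1.** Before play, an oblivious adversary chooses rewards $r_t(x)=g_t(x_{I_t})$ on $[0,1]^d$. Here $I_t$ is a $k$-tuple of distinct coordinates, and $g_t:[0,1]^k\to[0,1]$ satisfies $|g_t(u)-g_t(v)|\le L\|u-v\|^\alpha$ whenever $\|u-v\|\le\delta$.

**Definition 1.** The *hardness* of the sequence is $H=1+|\{t<n:I_t\ne I_{t+1}\}|$.

In round $t$ the player chooses $X_t$ and observes only $r_t(X_t)$. The regret is
$$\max_x\sum_{t=1}^n r_t(x)-\mathbb E\sum_{t=1}^n r_t(X_t).$$
For $1\le S\le n$, let $R^*(n,d,S)$ be its minimax value over sequences with $H\le S$. This is the model of [1, Section 4.2], with a known horizon.

Put $\beta=\alpha/(2\alpha+k)$. Constants may depend on $k,\alpha,L,\delta$. We write $u\lesssim v$, or $u=\tilde O(v)$, if $u\le C(\log nd)^Cv$ for such a constant $C$. Notation introduced in Section 3 or 4 is local to that section.

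**Main results.**

**Theorem 1.** *Let*
$$\Psi=\min\Big\{n^{1-\beta}\min(S,d)^{\beta}+\sqrt{nS},\ \ n^{1-\beta}d^{(k+1)\beta}\Big\}.$$
*Then $R^*(n,d,S)\lesssim\Psi$. If $n\ge d^{\,2k^2+3k-3}$, then also $R^*(n,d,S)\gtrsim\Psi$.*

The four phases are as follows. The first two are tight for every $n\ge d$.

| Hardness $S$ | Minimax regret |
|---|---|
| from $1$ to $d$ | $n^{1-\beta}S^\beta$ |
| from $d$ to $n^{1-2\beta}d^{2\beta}$ | $n^{1-\beta}d^\beta$ |
| from $n^{1-2\beta}d^{2\beta}$ to $n^{1-2\beta}d^{2(k+1)\beta}$ | $\sqrt{nS}$ |
| from $n^{1-2\beta}d^{2(k+1)\beta}$ to $n$ | $n^{1-\beta}d^{(k+1)\beta}$ |

Theorem 1 follows by combining Lemma 1 below with the next two results.

**Theorem 2.** *There is an algorithm, given no bound on $H$, whose regret on every sequence is $\lesssim n^{1-\beta}d^\beta+\sqrt{nH}$.*

**Theorem 3.**

1. *For all $1\le S\le n$, we have $R^*(n,d,S)=\Omega\big(n^{1-\beta}\min(S,d)^\beta\big)$.*
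2. *If $n\ge d^{\,2k^2+3k-3}$, then $R^*(n,d,S)\gtrsim\min\{\sqrt{nS},\ n^{1-\beta}d^{(k+1)\beta}\}$.*

## 3. Analysis of the upper bounds

Let $\mathcal X=\{1/M,\dots,1\}^d$. Since $g_t$ is bounded, it is globally Hölder with constant $\max(L,\delta^{-\alpha})$. Comparing with the best point $x^*\in\mathcal X$ therefore loses only $O(nM^{-\alpha})$.

### 3.1. Very few or very many changes

**Lemma 1.** *We have $R^*(n,d,S)\lesssim n^{1-\beta}S^\beta$ and $R^*(n,d,S)\lesssim n^{1-\beta}d^{(k+1)\beta}$.*

*Proof.* The first bound is proved in [1, Section 4.2]. For the second, we may assume $n\ge d^{k+1}$. On $\mathcal X$, every $r_t$ is linear in the at most $(dM)^k$ features $\mathbf 1\{x_I=a\}$. For $N$ actions in dimension $D$ with linear rewards in $[0,1]$, the algorithm of [5] has regret $O(\sqrt{Dn\log N})$. The total regret is thus $O\big(nM^{-\alpha}+\sqrt{d^{k+1}M^kn\log M}\big)$. Take $M=\lceil(n/d^{k+1})^{1/(2\alpha+k)}\rceil$. ∎

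### 3.2. The algorithm for the plateau

The algorithm keeps exponential weights $p$ on $\mathcal X$, which are never reset, and a queue $W$ of $k$ distinct coordinates. It learns as though $W$ were the active tuple, and it tests the other coordinates at all time scales. A successful test changes $W$ and gives a bonus to the values that triggered it. The bonus compensates $x^*$, in expectation, for all the advantage that went undetected.

We describe the case $k\ge2$ first. Section 3.4 gives a small change for $k=1$. Put
$$M=\lceil(n/d)^{1/(2\alpha+k)}\rceil,\qquad K=M^k,\qquad \gamma=M^{-\alpha}.$$
We may assume $n\ge d$ and $\gamma\le1/2$, since otherwise Theorem 2 is trivial. Let $B=2^m$ be the largest power of two not exceeding $M^{2\alpha}$. For a large constant $C_0$, put
$$\lambda=C_0(m+1)\sqrt{\log n},\qquad \theta=2^{k+1}\lambda,\qquad Q=4^k(m+1),$$
$$\Gamma=2^{k+1}(m+1)Q\theta^2,\qquad \eta=\frac{\gamma}{2^k\Gamma K}.$$
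For a distribution $q$ on $\mathcal X$, let $q(x_A)$ be the probability of agreeing with $x$ on $A$. To *redraw* a coordinate is to replace it by an independent uniform value.

**Algorithm 1.** Start with $p$ uniform and $W=(1,\dots,k)$. Repeat the following *block*, whose rounds are numbered $1,2,\dots$.

1. Let $p'=(1-\gamma)p+\gamma\cdot\text{uniform}$. Let $\mu$ be the law obtained by sampling from $p'$ and then, with probability $1/2$, redrawing all coordinates outside $W$. For each dyadic interval $J\subseteq[B]$, draw an independent *challenger* $x^J\sim\mu$.

2. With probability $1/2$, round $t$ is *plain*: sample from $p'$, redraw the coordinates outside $W$, and play. Otherwise, choose uniformly one of the $m+1$ dyadic intervals $J\ni t$ and *probe* it. That is, draw uniform signs $\sigma_{t,i}$ for $i\notin W$, and play $x^J$ with the coordinates of sign $-1$ redrawn.

3. At the end of each dyadic $J$, compute
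$$Y_J(U)=2(m+1)\sum_{t\text{ probes }J}r_t(X_t)\prod_{i\in U}\sigma_{t,i}$$
for all $U\subseteq[d]\setminus W$ with $1\le|U|\le k$. Let $U_J$ be the union of the sets $U$ with $|Y_J(U)|>\lambda\sqrt{|J|}$. We say that $J$ *alarms* if $U_J\ne\emptyset$. The block ends at the first round $T$ with an alarm, or at $T=B$ if there is none.

4. Replace $p$ by $p^+\propto p\,e^{-\eta\hat\ell+u}$. Here $\hat\ell=\sum_{t\le T}\hat\ell_t$, and
$$\hat\ell_t(x)=\frac{2(1-r_t(X_t))\,\mathbf 1\{t\text{ is plain},\ (X_t)_W=x_W\}}{p'(x_W)},\qquad v(x)=\sum_{E\subsetneq W}\frac{M^{k-|E|}}{p'(x_E)},$$
$$u(x)=\eta^2\Gamma T\,v(x)+\sum_{J,A}\mathbf 1\{x_A=x^J_A\}\min\Big\{\frac1Q,\frac{\eta\theta\sqrt{|J|}}{\mu(x_A)}\Big\}.$$
The last sum runs over the alarming $J$ with $|U_J|\le k$, and over the sets $A\subseteq W\cup U_J$ with $|A|\le k$ and $A\not\subseteq W$.

5. If some $J$ alarmed, push one element of one nonempty $U_J$ into $W$, and drop the oldest element of $W$.

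For the analysis, we pad the sequence with zero rewards on the tuple $I_n$, so that the last block is complete. The definitions give
$$\mu\ge p/4,\qquad \langle p,v\rangle\le2^{k+1}K,\qquad \frac1{\mu(x_A)}\le 2v(x)\quad\text{if }|A|\le k,\ A\not\subseteq W.\tag{3.1}$$
Moreover $0\le u\le2$. Indeed, $v\le2^kK/\gamma$, so the first term of $u$ is at most $\eta B\le M^{\alpha-k}\le1$. The sum in $u$ has at most $Q$ terms.

### 3.3. Proof of Theorem 2 for $k\ge2$

A *segment* is a maximal time interval on which $I_t$ is constant. A *piece* is a nonempty intersection of a block with a segment. We first fix one block and condition on everything before it.

**What the tests measure.** For $V\subseteq[d]\setminus W$, let $r_t^V(x)$ be the mean reward of $x$ after the coordinates outside $W\cup V$ are redrawn. Put $\bar r_t=r_t^\emptyset$ and
$$h_t(x,V)=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}r_t^{V'}(x).$$
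This vanishes unless $V\subseteq I_t\setminus W$. It is bounded by $2^k$, and it depends only on the coordinates of $x$ in $(I_t\cap W)\cup V$. By Möbius inversion,
$$r_t(x)=\bar r_t(x)+\sum_{V\ne\emptyset}h_t(x,V).$$
A probe with challenger $x$ and signs $\sigma$ has mean reward $\sum_Vh_t(x,V)\prod_{i\in V}\frac{1+\sigma_i}2$. Its Fourier coefficients $F_t(x,U)$, as a function of $\sigma$, satisfy
$$F_t(x,U)=\sum_{V\supseteq U}2^{-|V|}h_t(x,V),\qquad 2^{-|V|}h_t(x,V)=\sum_{U\supseteq V}(-1)^{|U\setminus V|}F_t(x,U).\tag{3.2}$$

Imagine the block continued for all $B$ rounds. By Azuma's inequality and a union bound, the event
$$\mathcal E=\Big\{\Big|Y_J(U)-\sum_{t\in J}F_t(x^J,U)\Big|\le\lambda\sqrt{|J|}\ \text{ for all }J,U\Big\}$$
has probability at least $1-n^{-10}$. On $\mathcal E$, we have $U_J\subseteq I\setminus W$ whenever $J$ lies in a segment with tuple $I$.

**Lemma 2.** *The expected number of blocks is $O(n/B+H)$.*

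*Proof.* Suppose that $\mathcal E$ holds in every block, which has probability at least $1-n^{-9}$. At most $n/B+1$ blocks have no alarm, and fewer than $H$ blocks meet two segments. Each remaining block lies in a segment, with tuple $I$ say, and pushes an element of $I\setminus W$. After $k$ such pushes in one segment, $W$ and $I$ have the same elements, and no further block inside that segment alarms. ∎

The following deterministic fact relates a long sum to the tests that it would trigger.

**Lemma 3.** *Let $|a_t|\le\theta$. Call a dyadic interval $J$ loud if $|\sum_{t\in J}a_t|>\theta\sqrt{|J|}$. Then every interval $P$ satisfies*
$$\Big|\sum_{t\in P}a_t\Big|\le7\theta\sqrt{|P|}+\theta\sum_{J\subseteq P\text{ loud}}\sqrt{|J|}.$$

*Proof.* Let $e(J)=(|\sum_{t\in J}a_t|-\theta\sqrt{|J|})_+$. A loud $J$ is not a singleton, and its halves satisfy $e(J)\le e(J_1)+e(J_2)+\theta\sqrt{|J|}$. By induction, $e(J)\le\theta\sum_{J'\subseteq J\text{ loud}}\sqrt{|J'|}$ for every dyadic $J$. Now write $P$ as a disjoint union of dyadic intervals, with at most two of each length. The square roots of their lengths sum to at most $7\sqrt{|P|}$. ∎

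**Lemma 4.** *Let $\Pi$ be the sum of $\sqrt{|P|}$ over the pieces $P$ of the block. Then*
$$\mathbb E\sum_{t\le T}\big(r_t(x^*)-r_t(X_t)\big)\le\frac1\eta\,\mathbb E\log\frac{p^+(x^*)}{p(x^*)}+\tilde O\big(\gamma\,\mathbb ET+\mathbb E\Pi\big).$$

*Proof.* We use two observations repeatedly. First, $\{T\ge t\}$ is decided by tests on intervals that end before $t$, so it is independent of $x^J$ for every $J\ni t$. Second, the alarming intervals all end at $T$ and have distinct lengths, so the square roots of their lengths sum to at most $4\sqrt T\le4\Pi$. Since $B$ and $1/\eta$ are $\lesssim n$, the failure of $\mathcal E$ contributes only $\tilde O(1)$ to the regret bounds below.

*Step 1: loud pairs are detected.* Call $(J,V)$ *loud for $x$* if $J$ is a dyadic interval inside one segment, $V\ne\emptyset$, and $|\sum_{t\in J}h_t(x,V)|>\theta\sqrt{|J|}$. Let $N(x)$ be the sum of $\sqrt{|J|}$ over the pairs that are loud for $x$ and have $J\subseteq[T]$. Lemma 3, applied to each piece, gives
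$$\sum_{V\ne\emptyset}\Big|\sum_{t\le T}h_t(x,V)\Big|\le7\cdot2^k\theta\,\Pi+\theta N(x).\tag{3.3}$$

Let $(J,V)$ be loud for $x$, let $I$ be the tuple on $J$, and put $A=(I\cap W)\cup V$. Suppose that $x^J_A=x_A$. Then the pair is also loud for $x^J$. The second sum in (3.2) has at most $2^{k-|V|}$ nonzero terms, so some $U\supseteq V$ has $|\sum_{t\in J}F_t(x^J,U)|>2\lambda\sqrt{|J|}$. Suppose also that $\mathcal E$ holds and $T\ge\max J$. Then $J$ alarms, $V\subseteq U_J\subseteq I$, and the term $(J,A)$ occurs in $u(x)$.

*Step 2: the cost of probing.* The marginals of $\mu$ and $p'$ on $W$ agree. Given $T\ge t$, the expected reward in round $t$ is therefore
$$\langle p',\bar r_t\rangle+\frac12\sum_{V\ne\emptyset}2^{-|V|}\,\mathbb E_{x\sim\mu}h_t(x,V).$$
By independence and Step 1,
$$\mathbb E_{x\sim\mu}\mathbb EN(x)\le2^k\sum_J\sqrt{|J|}\;\mathbb P\big(T\ge\max J,\ \text{some }(J,V)\text{ is loud for }x^J\big)\lesssim\mathbb E\Pi .$$
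Averaging (3.3) over $x\sim\mu$ now gives
$$\mathbb E\sum_{t\le T}\big(\langle p,\bar r_t\rangle-r_t(X_t)\big)\le\gamma\,\mathbb ET+\tilde O(\mathbb E\Pi).\tag{3.4}$$

*Step 3: the bonus of $x^*$.* Let $(J,V)$ be loud for $x^*$, with $A$ as in Step 1. The event $\{T\ge\max J,\ x^J_A=x^*_A\}$ has probability $\mathbb P(T\ge\max J)\,\mu(x_A^*)$. By (3.1) and the inequality $\min\{1/Q,y\}\ge y-Qy^2$,
$$\mu(x_A^*)\min\Big\{\frac1Q,\frac{\eta\theta\sqrt{|J|}}{\mu(x^*_A)}\Big\}\ge\eta\theta\sqrt{|J|}-2Q\eta^2\theta^2|J|\,v(x^*).$$
Distinct pairs $(J,V)$ give distinct terms $(J,A)$. The lengths $|J|$ of the loud pairs with $J\subseteq[T]$ sum to at most $2^k(m+1)T$. By the choice of $\Gamma$, the first term of $u(x^*)$ therefore pays for all the subtracted terms. Hence $\mathbb Eu(x^*)/\eta\ge\theta\,\mathbb EN(x^*)-\tilde O(1)$, and (3.3) yields
$$\mathbb E\sum_{t\le T}\big(r_t(x^*)-\bar r_t(x^*)\big)\le\frac1\eta\,\mathbb Eu(x^*)+\tilde O(\mathbb E\Pi).\tag{3.5}$$

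*Step 4: the weights.* For $a\ge0$ and $0\le b\le2$, we have $e^{-a+b}\le1-a+a^2/2+4b$. Hence
$$\log\frac{p^+(x^*)}{p(x^*)}\ge\eta\big(\langle p,\hat\ell\rangle-\hat\ell(x^*)\big)-\frac{\eta^2}2\langle p,\hat\ell^2\rangle+u(x^*)-4\langle p,u\rangle .$$
The conditional mean of $\hat\ell_t(x)$ is $1-\bar r_t(x)$, and its conditional second moment is at most $2/p'(x_W)$. Optional stopping gives
$$\mathbb E\langle p,\hat\ell^2\rangle\le(2B+8K)\,\mathbb ET\le10K\,\mathbb ET.$$
Here we used $B\le K$, which holds because $k\ge2\ge2\alpha$. Also, (3.1) gives $\langle p,u\rangle/\eta\le2\gamma T+O(\theta\sqrt T)$. Consequently,
$$\mathbb E\sum_{t\le T}\big(\bar r_t(x^*)-\langle p,\bar r_t\rangle\big)+\frac1\eta\,\mathbb Eu(x^*)\le\frac1\eta\,\mathbb E\log\frac{p^+(x^*)}{p(x^*)}+\tilde O(\gamma\,\mathbb ET+\mathbb E\Pi).\tag{3.6}$$
Adding (3.4), (3.5) and (3.6) proves the lemma. ∎

Now sum Lemma 4 over the blocks. The logarithms telescope to at most $d\log M$. By Lemma 2, the expected number of pieces is $O(n/B+H)$, and their total length is $O(n)$. By Cauchy–Schwarz, the regret is
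$$\lesssim\frac d\eta+\gamma n+\sqrt{n\,(n/B+H)}\ \lesssim\ n^{1-\beta}d^\beta+\sqrt{nH}.\qquad∎$$

### 3.4. The case $k=1$

Only Step 4 used $B\le K$, which may fail for $k=1$. Write $W=\{w\}$, and change the algorithm as follows. Apply the factor $e^{-\eta\hat\ell_t}$ immediately after each plain round, and let $p_t$ denote the current weights. In every round, draw coordinate $w$ afresh from the current $p'_t$, and use $p_t'$ in the definition of $\hat\ell_t$. The factor $e^u$ is still applied at the end of the block.

Now $v$ is constant, and each bonus involves a single coordinate other than $w$. So the weights remain a product measure, and only their $w$-marginal moves during a block. That marginal depends only on the plain rounds, so the independence of $\{T\ge t\}$ and $x^J$ is preserved.

If $I_t=(w)$, the reward does not depend on the signs, and $h_t(\cdot,V)=0$ for $V\ne\emptyset$. If $I_t\ne(w)$, the change does not affect the reward. Thus the bound on $\mathbb P(\mathcal E)$, Lemma 2 and Steps 1–3 all hold, with $\langle p_t,\bar r_t\rangle$ in place of $\langle p,\bar r_t\rangle$.

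In Step 4, we expand the update of the $w$-marginal round by round. The quadratic term becomes $\mathbb E\sum_{t\le T}\langle p_t,\hat\ell_t^2\rangle\le4K\,\mathbb ET$, which gives (3.6) with the same substitution. This completes the proof of Theorem 2. ∎

## 4. Analysis of the lower bounds

### 4.1. Environments made of constraints

Divide $[0,1]$ into $2M$ equal intervals, labelled by $[M]\times\{\pm1\}$. Each coordinate of a strategy then has a *value* in $[M]$ and a *sign*. Let $\varphi:[0,1]^k\to[0,1]$ be a $4M$-Lipschitz function that equals $1$ at the centres of the resulting cubes and $0$ on their boundaries.

A *constraint* $e$ consists of a $k$-tuple $I_e$ and a condition on the labels of its coordinates. Put
$$u_e(x)=\varepsilon\,\varphi(x_{I_e})\,\mathbf 1\{x\text{ satisfies }e\}.$$
The *void* constraint has $u_e=0$.

Split the rounds into consecutive *segments* of length $\ell$, the last one possibly shorter, and put $\kappa=\varepsilon^2\ell$. In each segment, the adversary draws a constraint $e$ independently from a distribution $\pi$. It sets $r_t(x)=q(\omega_t,u_e(x))$, where the $\omega_t$ are independent and uniform on $[0,1]$, and $q(\cdot,u)$ is the quantile function of the density $1+u(2y-1)$ on $[0,1]$.

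This density has mean $1/2+u/6$, and $|\partial_uq|\le1/2$ for $0\le u\le1/2$. So every realization satisfies Assumption 1, provided that $\varepsilon\le c_0M^{-\alpha}$ with $c_0=\min(1,L)/2$. The hardness is at most $\lceil n/\ell\rceil$. It suffices to bound the average regret of deterministic players against this random adversary.

Condition on the earlier segments, and number the rounds of the current one from $1$. Put $s_t=2r_t(X_t)-1$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the player's behaviour in this segment when the $s_t$ are independent and uniform on $[-1,1]$. Given $e$, the first $t$ observations have density
$$\Lambda_{e,t}=\prod_{j\le t}\big(1+u_e(X_j)s_j\big)$$
with respect to $\mathbb P_0$. We omit $t$ at the end of the segment. If some centre $x^*$ satisfies all non-void constraints, the conditional regret against $x^*$ in the segment is at least
$$\frac\varepsilon6\sum_t\mathbb E_0\sum_{e\text{ non-void}}\pi_e\,\Lambda_{e,t-1}\,\mathbf 1\{X_t\text{ violates }e\}.\tag{4.1}$$
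We shall also use the inequality $\mathrm{KL}(f\|f')\le\mathbb E_0[(f-f')^2/f']$ for densities $f,f'$.

### 4.2. Few changes, and the case $k=1$

**Lemma 5.** *Suppose that $kD\le d$, $M\ge4$, $\kappa\le1/64$ and $n\varepsilon^2\le D^2M^k/64$. Then an environment of the above form, using $D$ disjoint tuples, forces regret at least $\varepsilon n/24$.*

*Proof.* Let $e_j$ require that the values on the $j$-th tuple equal $a_j$, where the $a_j\in[M]^k$ are independent and uniform. Give mass $1/(2D)$ to each $e_j$, and mass $1/2$ to a void constraint on the first tuple.

Fix $j$ and all other $a_{j'}$. Let $\rho_{a,t}=\Lambda_{e_j,t}-1$ when $a_j=a$. Only one of these martingales moves in each round, so $y_t=\sum_a\mathbb E_0\rho_{a,t}^2$ satisfies $y_t\le y_{t-1}+2\varepsilon^2(1+y_{t-1})$. Hence $y_t\le4\varepsilon^2t$.

Let $\mathbb P_a$ be the law of all observations when $a_j=a$. Let $\mathbb Q$ be their law when $e_j$ is made void. The corresponding segment densities are at least $1/2$ and differ by $\rho_a/(2D)$. By the chain rule, the average over $a$ of $\mathrm{KL}(\mathbb Q\|\mathbb P_a)$ is at most $2n\varepsilon^2/(D^2M^k)$. By Pinsker's inequality, the average total variation distance is at most $1/8$.

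For each $a$, the quantity $\mathbb E_0[\Lambda_{e_j,t-1}\mathbf 1\{X_t\text{ satisfies }e_j\}]$ is a $[0,1]$-valued function of the earlier segments. For any history, its average over $a$ is at most $M^{-k}+(4\kappa M^{-k})^{1/2}\le3/8$. Its expectation under $\mathbb P_a$, averaged over $a$, is therefore at most $1/2$. Now apply (4.1). ∎

*Proof of Theorem 3(1).* Use $m=\min(S,\lfloor d/k\rfloor)$ periods of length $n'=\lfloor n/m\rfloor$, on disjoint tuples, followed by zero rewards. In each period, use an independent copy of Lemma 5 with $D=\ell=1$, $M=4\lceil (n')^{1/(2\alpha+k)}\rceil$ and $\varepsilon=cM^{-\alpha}$, for a small constant $c$. The tuple is constant within a period, and one point is optimal for all periods. The regret is $\Omega(m(n')^{1-\beta})=\Omega(n^{1-\beta}m^\beta)$. ∎

*Proof of Theorem 3(2) for $k=1$.* Apply Lemma 5 with $D=d$, $\ell=\lceil n/S\rceil$, $M=4\lceil(n/d^2)^{1/(2\alpha+1)}\rceil$ and $\varepsilon=c\min\{\sqrt{S/n},M^{-\alpha}\}$. ∎

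### 4.3. The general case $k\ge2$

We first describe the idea. We plant $(DM)^{k-1}$ candidate solutions, where $D$ is of order $d$. All of them look equally good locally, but only one passes a family of parity checks. Deciding whether a candidate passes takes about $D^2M/\varepsilon^2$ rounds devoted to it, and a round can effectively be devoted to only one candidate. This gives $D^{k+1}M^k/\varepsilon^2$ rounds in total.

**Parameters.** Let $\lambda=\lceil C_1\log n\rceil$, with $C_1$ large in terms of $k$. Let $C$ be a much larger constant. Inside Lemmas 6–9, the constants hidden by $\lesssim$ do not depend on $C$.

If $d\le\lambda^{2C}$, then part (2) of Theorem 3 follows from part (1). Otherwise, let $D$ be the largest multiple of $\lambda$ below $d/(8k)$. Let $M$ be the least even integer that is at least $(n/d^{k+1})^{1/(2\alpha+k)}$. Put
$$\ell=\lceil n/S\rceil,\qquad \varepsilon=\lambda^{-C}\min\{\sqrt{S/n},M^{-\alpha}\},\qquad P=D^{k-1},\qquad N=(DM)^{k-1}.$$
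The hypothesis on $n$ gives $M\ge d^{2k-2}$. Hence
$$D\ge\lambda^C,\qquad M\ge4(2k)^{k-1}D^{2k-2},\qquad \kappa\le\lambda^{-C},\qquad n\varepsilon^2\le\lambda^{-C}ND^2M.\tag{4.2}$$
Also $\varepsilon\ge1/n$, $M\le n$ and $N\le n^k$. It suffices to prove that the regret is $\gtrsim\varepsilon n$.

**The construction.** Use $k$ disjoint classes of $D$ coordinates. The first class is the *payload*, and the others form the *address*. An *address tuple* $J$ has one coordinate in each address class, so there are $P$ of them. Split the payload into *groups* of size $\lambda$. Order each group cyclically, and write $i^-$ for the predecessor of $i$.

A *word* assigns a value in $[M]$ to each of these $kD$ coordinates. Given a family of $N$ words, $\pi$ gives mass $1/3$ to the void constraint. It spreads mass $1/3$ uniformly over each of the following two types.

- The *cover constraint* $(i,J)$, for a payload coordinate $i$ and an address tuple $J$, requires the values of $x$ on $\{i\}\cup J$ to agree with some word.
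- The *parity constraint* $i$ requires $\operatorname{sign}(x_i)=\operatorname{sign}(x_{i^-})\,(-1)^{\operatorname{value}(x_i)}$. Its tuple is padded to length $k$ with address coordinates.

A group is *even* for a word if the word's values on it have even sum, and *odd* otherwise. Signs that satisfy all parity constraints of the group exist exactly when it is even.

In the *null model*, the words are independent and uniform. In the *planted model*, a uniformly chosen word $c^*$ is conditioned to have only even groups. The adversary uses the planted model. Then $c^*$, with suitable signs, gives a centre $x^*$ that satisfies all non-void constraints.

A *point* is a pair (coordinate, value). We regard words and strategies as sets of $kD$ points. Let $w_c(x)$ be the fraction of address tuples on which $x$ agrees with the word $c$.

**Lemma 6.** *In both models, with probability at least $0.99$, the family is* regular *in the following sense.*

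- *(R1) Every choice of values on an address tuple lies in at most $2P$ words.*
- *(R2) Every set $Z$ of at most $2kD$ points satisfies $\sum_{c:\,|c\cap Z|\ge k}|c\cap Z|\le2k\lambda|Z|$.*
- *(R3) Any two words share at most $\lambda$ address points.*
- *(R4) Every word, except the planted one if present, has at least $D/(4\lambda)$ odd groups.*

*Proof.* Properties (R1) and (R4) follow from Chernoff bounds, since the relevant means are $P$ and $D/(2\lambda)$. Property (R3) fails for a given pair with probability at most $(kD/M)^\lambda\le2^{-\lambda}$.

For (R2), let $|Z|=m$ and $Y_c=(|c\cap Z|-k+1)_+$. A uniform word has $\mathbb P(|c\cap Z|\ge j)\le(m/M)^j$, so $\mathbb E2^{Y_c}\le1+4(m/M)^k$. By (4.2), $4N(m/M)^k\le m$. The sum of $Y_c$ over the unplanted words therefore exceeds $\lambda m$ with probability at most $(e2^{-\lambda})^m$. Take a union bound over $m$ and the at most $(kDM)^m$ sets $Z$. Finally, $|c\cap Z|\le kY_c$ when $|c\cap Z|\ge k$, and the planted word adds at most $m$. ∎

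Put $\tau=1/(4k^2\lambda)$. The next lemma says that the player must find the address of $c^*$.

**Lemma 7.** *For a regular planted family, every $x$ with $w_{c^*}(x)\le\tau$ violates non-void constraints of total mass $\gtrsim1$.*

*Proof.* Suppose first that $w_c(x)\le\tau$ for all $c$. By (R2), the fraction of cover constraints that $x$ satisfies is at most
$$\sum_{c:\,|c\cap x|\ge k}w_c(x)\,\frac{|c\cap x|}D\le\frac12 .$$

Otherwise, $w_c(x)>\tau$ for some $c\ne c^*$. In each odd group of $c$, the strategy $x$ violates a parity constraint or has a value different from that of $c$. If it violates $D/(8\lambda)$ parity constraints, we are done. If not, (R4) shows that it differs from $c$ in at least $D/(8\lambda)$ payload coordinates.

So there are at least $\tau PD/(8\lambda)$ pairs $(i,J)$ for which $x$ agrees with $c$ on $J$ but not at $i$. By (R3), another word $c'$ covers at most $\lambda^{k-1}|c'\cap x|$ of these pairs. It covers none unless $|c'\cap x|\ge k$. By (R2), only $\tilde O(D)$ pairs are covered in total. Since $P\ge\lambda^C$, at least half of the pairs are violated constraints. ∎

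**The attention paid to a word.** Fix a segment. Let $\Lambda^{c,a}_{i,J}$ be the density $\Lambda_{(i,J)}$ after the value of $c$ at $i$ is changed to $a\in[M]$. Let $\Lambda^{c,\emptyset}_{i,J}$ be this density after $c$ is deleted. Define
$$\Delta_{c,i,a}=\frac1P\sum_J\big(\Lambda^{c,a}_{i,J}-\Lambda^{c,\emptyset}_{i,J}\big),\qquad b_c=\varepsilon^2\sum_t\mathbb E_0\,w_c(X_t)^2+\max_i\sum_{a\in[M]}\mathbb E_0\,\Delta_{c,i,a}^2 .$$
The number $b_c$ is a function of the earlier observations, the addresses, and the payloads of the *other* words. Let $B_c$ be its sum over all segments.

**Lemma 8.** *For a regular family and any history, $\sum_cb_c\lesssim\kappa$. Also, with $\mathbb P_0$-probability at least $1-1/n$, all $\Lambda_{e,t}$ lie in $[1/2,2]$.*

The proof is in Appendix A. We next show that, with little attention, the planted word cannot be told from a decoy. Put $\bar b=\lambda^{C/2}n\varepsilon^2/N$.

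**Lemma 9.** *For each $c$, the probability of $\{B_c>\bar b\}$ differs by at most $D2^{-\lambda}$ between the null model and the planted model with $c^*=c$.*

*Proof.* Stop the game just before the first segment that would make the running sum of $b_c$ exceed $\bar b$. This rule does not involve the payload of $c$. We pass from one model to the other by conditioning the groups of $c$ to be even, one at a time. It suffices to show that each step changes the law of the stopped game by at most $2^{-\lambda}$ in total variation.

Fix the group $G$ of the current step. Condition on the whole family except the values $(a_i)_{i\in G}$ of $c$. For $i\in G$, obtain $\pi^i$ from $\pi$ by moving the mass of each cover constraint $(i',J)$ with $i'\in G$ to $(i,J)$. Then $\pi$ is the average of the $\pi^i$. So each segment can be generated by choosing a uniform $\iota\in G$ and drawing $e$ from $\pi^\iota$. We add $\iota$ to the record, without showing it to the player.

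Given $\iota=i$, the density $f_{i,a_i}$ of the segment depends on the unknown values only through $a_i$. Define $f_{i,\emptyset}$ by deleting $c$ from the constraints $(i,J)$. These densities are at least $1/3$, and $f_{i,a}-f_{i,\emptyset}=\frac{\lambda}{3D}\Delta_{c,i,a}$. Hence
$$\frac1M\sum_a\mathrm{KL}(f_{i,\emptyset}\|f_{i,a})\le\frac{\lambda^2b_c}{3D^2M}.\tag{4.3}$$

Let $\mathbb Q$ be the law of the stopped record when the densities $f_{\iota,\emptyset}$ are used. Let $Y_{i,a}$ be the product of $f_{i,a}/f_{i,\emptyset}$ over the segments so far with $\iota=i$. Given $(a_i)$, the record has density $\prod_{i\in G}Y_{i,a_i}$ with respect to $\mathbb Q$. Conditioning $G$ to be even multiplies the prior by $1+\prod_i(-1)^{a_i}$. Since $M$ is even, the total variation distance in question is at most
$$\mathbb E_{\mathbb Q}\prod_{i\in G}\Big|\frac1M\sum_a(-1)^aY_{i,a}\Big|\le\mathbb E_{\mathbb Q}\prod_{i\in G}\frac1M\sum_a|Y_{i,a}-1|.\tag{4.4}$$

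Let $\psi(y)=(1+y)/8+4(y-1-\log y)$. Then $|y-1|\le\psi(y)$, because
$$|y-1|\le\frac{(1+\sqrt y)^2}{16}+4(1-\sqrt y)^2\qquad\text{and}\qquad(1-\sqrt y)^2\le y-1-\log y.$$
Define
$$\Phi_i=\frac1M\sum_a\psi(Y_{i,a})+\frac{4\lambda^2}{3D^2M}\big(\bar b-\text{running sum of }b_c\big).$$
Each $Y_{i,a}$ is a $\mathbb Q$-martingale. By (4.3), in a segment with $\iota=i$, the conditional mean of $\Phi_i$ does not increase. Every other $\Phi_j$ changes by a predictable nonpositive amount. So $\prod_{i\in G}\Phi_i$ is a nonnegative supermartingale.

By (4.2), each $\Phi_i$ starts at a value of at most $1/2$. At the end, it dominates the corresponding factor in (4.4). Thus (4.4) is at most $2^{-\lambda}$. ∎

*Proof of Theorem 3(2) for $k\ge2$.* By Lemma 8, every regular family has $\sum_cB_c\lesssim n\varepsilon^2$. By Markov's inequality and Lemma 6, a uniformly chosen $c$ has $B_c>\bar b$ with probability at most $0.02$ in the null model, once $C$ is large. By Lemmas 6 and 9, in the planted model the family is regular and $B_{c^*}\le\bar b$ with probability at least $0.9$.

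On this event, the first term in the definition of $b_{c^*}$ gives
$$\sum_{\text{segments}}\ \sum_t\mathbb P_0\big(w_{c^*}(X_t)>\tau\big)\le\frac{\bar b}{\varepsilon^2\tau^2}=\frac{\lambda^{C/2}n}{N\tau^2}\le\frac n4 .$$
By Lemma 7 and the second part of Lemma 8, the quantities (4.1) then sum to $\gtrsim\varepsilon n$. They are always nonnegative, so the expected regret is $\gtrsim\varepsilon n$. This is the claimed bound. ∎

## 5. Concluding Remarks

We determined how the regret depends on the number of changes of the active coordinates, which answers the question of [1] for $n$ above a fixed power of $d$. The first $d$ changes are as expensive as restarting. Further changes are free up to $n^{1-2\beta}d^{2\beta}$. After that, the regret is $\sqrt{nS}$, until it reaches the cost of treating all $k$-tuples at once.

**Future work.** Three limitations remain. First, we treat $k$ as a constant and have not optimized logarithmic factors. Second, Theorem 3(2) requires $n\ge d^{\,2k^2+3k-3}$. For $k=1$ this is just $n\ge d^2$, but for $k\ge2$ the last two phases are not settled at shorter horizons. Third, Algorithm 1 keeps weights on $M^d$ points. They factorize when $k=1$, but we make no claim of computational efficiency for $k\ge2$.

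## Appendix A. Proof of Lemma 8

All probabilities here are under $\mathbb P_0$, so $X_t$ is a function of $s_1,\dots,s_{t-1}$. For each word $c$, fix a coordinate $i(c)$ that attains the maximum in $b_c$. This choice does not depend on the $s_t$.

**Heavy and light words.** Call $c$ *heavy* for $x$ if they share at least $k$ address points. Call it *light* for $x$ if it is not heavy and $w_c(x)>0$. A light word agrees with $x$ on exactly one address tuple. By (R1), there are at most $2P^2$ light words. Since $w_c(x)\le|c\cap x|/D$, (R2) gives
$$\sum_{c:\,|c\cap x|\ge k}w_c(x)\lesssim1,\qquad\text{and hence}\qquad\sum_cw_c(x)^2\lesssim1.\tag{A.1}$$
This bounds the first term of $b_c$. It remains to bound $\sum_{c,a}\mathbb E_0\Delta_{c,i(c),a}^2$.

**Concentration.** Let $Y_t=\sum_{j\le t}\xi_js_j$, where $\xi_j$ is predictable and $\xi_j^2\le vm_j$. Here $v$ is a fixed number, and the $m_j\ge0$ are predictable integers with sum at most $n^{O(1)}$. Then
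$$Y_t^2\lesssim v\sum_{j\le t}m_j\qquad\text{for all }t,\tag{A.2}$$
except with probability $n^{-A}$, for any prescribed constant $A$. Indeed, $\exp(yY_t-y^2v\sum_{j\le t}m_j/2)$ is a supermartingale for every real $y$. Apply the maximal inequality for each possible value of $\sum_{j\le t}m_j$, and take a union bound.

We apply (A.2) to $n^{O(1)}$ martingales, each stopped if an earlier bound fails. Thus the pathwise estimates below hold together on an event $\mathcal G$ of probability at least $1-n^{-2k-6}$.

A *box* $q$ is a choice of values on a set $\{i\}\cup J$. Put
$$\rho_{q,t}=\prod_{j\le t:\,X_j\in q}\big(1+\varepsilon\varphi((X_j)_{\{i\}\cup J})\,s_j\big)-1 .$$
Stop each $\Lambda_{e,t}$ and each $1+\rho_{q,t}$ when it leaves $[1/2,2]$. Its increments are at most $2\varepsilon$ in absolute value, and $\kappa\le\lambda^{-C}$. So (A.2) shows that none of them leaves this interval on $\mathcal G$, which proves the second claim of the lemma. It also gives
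$$\rho_q^2\lesssim\varepsilon^2\,|\{t:X_t\in q\}|.\tag{A.3}$$

**Splitting $\Delta$.** Consider the box that has value $a$ at $i(c)$ and agrees with $c$ on $J$. Let $\rho_{c,a,J}$ be its $\rho_q$ if no word other than $c$ contains it, and $0$ otherwise. With $i=i(c)$,
$$\Lambda^{c,a}_{i,J}=\Lambda^{c,\emptyset}_{i,J}\,(1+\rho_{c,a,J}).$$
Let $a_c$ be the true value of $c$ at $i$. Taking $a=a_c$ gives $|\Lambda^{c,\emptyset}_{i,J}-\Lambda_{(i,J)}|\le4|\rho_{c,a_c,J}|$. Therefore $\Delta_{c,i,a}=\Delta'_{c,a}+\Delta''_{c,a}$, where
$$\Delta'_{c,a}=\frac1P\sum_J\Lambda_{(i,J)}\,\rho_{c,a,J},\qquad|\Delta''_{c,a}|\le\frac4P\sum_J|\rho_{c,a_c,J}|\,|\rho_{c,a,J}|.$$
By (A.3), $P^{-1}\sum_{a,J}\rho_{c,a,J}^2\lesssim\kappa\le1$. Cauchy–Schwarz and (A.3) then give
$$\sum_{c,a}(\Delta''_{c,a})^2\lesssim\varepsilon^2\sum_t\sum_cw_c(X_t)\,\mathbf 1\{X_t\text{ agrees with }c\text{ at }i(c)\}\lesssim\kappa .$$
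The last step uses (A.1), since every contributing word shares at least $k$ points with $X_t$.

For the main term, expanding the square gives
$$\sum_{c,a}(\Delta'_{c,a})^2\le\frac4{P^2}\sum_{i,J,J'}|G_{i,J,J'}|,\qquad G_{i,J,J'}=\sum_{c:\,i(c)=i}\ \sum_a\rho_{c,a,J}\,\rho_{c,a,J'}.\tag{A.4}$$

**Bounding one entry.** Fix $i,J,J'$. We can write $G=\sum_{q,q'}\nu(q,q')\rho_q\rho_{q'}$, where $q$ and $q'$ range over the boxes on $\{i\}\cup J$ and $\{i\}\cup J'$. The coefficients are fixed nonnegative integers. Let $q_t$ and $q'_t$ be the boxes containing $X_t$. Then $\nu(q_t,q'_{t'})\le\nu_{tt'}$, where $\nu_{tt'}$ counts the words $c$ with $i(c)=i$ that agree with $X_t$ on $J$ and with $X_{t'}$ on $J'$.

If $J=J'$, the coefficient matrix is diagonal, and (A.3) gives $|G|\lesssim\varepsilon^2\sum_t\nu_{tt}$.

Let $J\ne J'$. Apply (A.2) to the martingales $\sum_{q'}\nu(q,q')\rho_{q',t}$, one for each $q$, and to their counterparts with $q$ and $q'$ exchanged. In round $t$, the form $G$ changes by two terms. The first is at most $4\varepsilon^2\nu_{tt}$ in absolute value. The second is $s_t$ times a predictable quantity whose square is $\lesssim\varepsilon^4\sum_{t'<t}(\nu_{tt'}^2+\nu_{t't}^2)$. A further application of (A.2) gives
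$$|G|\lesssim\varepsilon^2\sum_t\nu_{tt}+\varepsilon^2\Big(\sum_{t,t'}\nu_{tt'}^2\Big)^{1/2}.\tag{A.5}$$

**Summing the entries.** By (A.1),
$$\sum_{i,J,J'}\sum_t\nu_{tt}=P^2\sum_t\sum_cw_c(X_t)^2\lesssim P^2\ell .$$
For $J\ne J'$, write $\nu_{tt'}=\nu^H_{tt'}+\nu^L_{tt'}$. Here $\nu^H_{tt'}$ counts the words that are heavy for both $X_t$ and $X_{t'}$.

Let $h_c(J)$ be the number of rounds in which $c$ is heavy for $X_t$ and agrees with it on $J$. Minkowski's inequality, Cauchy–Schwarz and (A.1) give
$$\sum_{i,\,J\ne J'}\Big(\sum_{t,t'}(\nu^H_{tt'})^2\Big)^{1/2}\le\sum_c\Big(\sum_J\sqrt{h_c(J)}\Big)^2\le P\sum_{c,J}h_c(J)\lesssim P^2\ell .$$

For $\nu^L$, fix $t,t'$ and count the contributing triples $(c,J,J')$ with $J\ne J'$.

- Words that are heavy for one round and light for the other give $\lesssim P$ triples, by (A.1).
- A word that is light for both rounds gives at most one triple. If it does, it contains at least $k$ address points of $X_t\cup X_{t'}$. By (R2), there are $\lesssim D\le P$ such words.

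Also, each $\nu_{tt'}$ is $\lesssim1$. This follows from (R2), applied to the at least $k$ points prescribed on $J$ and $J'$. Hence $\sum_{i,\,J\ne J'}\sum_{t,t'}(\nu^L_{tt'})^2\lesssim P\ell^2$. By Cauchy–Schwarz,
$$\sum_{i,\,J\ne J'}\Big(\sum_{t,t'}(\nu^L_{tt'})^2\Big)^{1/2}\lesssim\sqrt{DP^2}\,\sqrt{P\ell^2}\le P^2\ell .$$
Together with (A.4) and (A.5), these estimates show that $\sum_{c,a}\Delta_{c,i(c),a}^2\lesssim\varepsilon^2\ell=\kappa$ on $\mathcal G$.

**The complement of $\mathcal G$.** Each of the densities $\Lambda$ satisfies $\mathbb E_0\Lambda^4\le(1+3\varepsilon^2)^\ell=O(1)$. Hence $\mathbb E_0\Delta_{c,i,a}^4=O(1)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(NMn^{-k-3})=O(\varepsilon^2)$ to $\sum_{c,a}\mathbb E_0\Delta_{c,i(c),a}^2$. This completes the proof. ∎
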